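# How wrong may the reference volatility be in 'regression anytime'?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RAWBFST algorithm of Bender and Schweizer solves fully nonlinear parabolic equations by simulating with a reference volatility $\sigma_r$ chosen by the user and correcting for the true volatility $\sigma$ through derivative weights. We study, in one space dimension, which choices of $\sigma_r$ work. For local polynomials of degree two, three or four, every reference volatility is stable. From degree five on, a reference volatility that is too small makes the output explode, and all degrees are stable if and only if $\sigma^2/\sigma_r^2\le 1+\cosh\pi\approx12.59$. The same recursion with exact conditional expectations already diverges at $4.6$. The convergence theorems concern the sampled algorithm with logarithmically many samples per cell. They need no monotonicity and cover the uncertain volatility model.

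## 1 Introduction

A Monte Carlo scheme for a fully nonlinear parabolic equation cannot simulate the diffusion that belongs to the equation, because its volatility $\sigma$ depends on the unknown solution. In the scheme of Fahim, Touzi and Warin [7], the user picks a reference volatility $\sigma_r$ and makes up for the difference through a second-order derivative weight. The convergence theory in [7, 13] rests on monotonicity, which in dimension one confines the ratio $a=\sigma^2/\sigma_r^2$ to $[1,3]$. Guo, Zhang and Zhuo [8] enlarge this range by changing the scheme so that it stays monotone, and they leave the non-monotone case open.

Bender and Schweizer [2] compute the weighted conditional expectations of this scheme by 'regression anytime with brute-force SVD truncation' (RAWBFST). On each cell of a grid, a polynomial of degree $Q$ is fitted to a few samples, and its weighted expectations are evaluated in closed form. They prove an error bound for one step. They also iterate the algorithm in the uncertain volatility model, with $Q=4$ and $a\in[4/9,16/9]$, and observe convergence over thousands of steps. That experiment lies outside both their theorem and the monotone range. Multi-step bounds for related local methods [4, 6] concern linear or semilinear equations, where no reference volatility is needed.

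We ask which reference volatilities RAWBFST tolerates. There is a reason why the answer should differ from that for the exact recursion. The cells are much wider than a simulated increment. Inside a cell the polynomial is differentiated exactly, so it feels the true volatility. Between cells, information is carried only by the few samples that cross, and these move with the reference volatility. We show that the stability of this hybrid is governed by an explicit combination of Bessel polynomials. The outcome is that regression widens the range of admissible ratios, and that it removes every restriction precisely when $Q\le4$. The degree used in [2] is thus the largest one with this property.

The first ingredient of the proof is a spectral analysis of a finite element operator whose jump terms carry the 'wrong' diffusion coefficient. For the usual operator, the connection with Padé approximants is known from Ainsworth [1]. To locate the spectrum, we write a rational function as the hyperbolic cosine of a positive real function. This borrows from the theory of Hill's equation [10] and from network synthesis [5], where $\cosh\pi$ is familiar as the gain required by a distributed RC phase-shift oscillator.

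The second ingredient is a Lyapunov function that transfers stability to the sampled, nonlinear algorithm. One of its variants uses the idea of testing with the discrete second derivative, as in [3, 11]. The passage from linearized stability to smooth nonlinear problems follows Strang [12].

Section 2 states and discusses the results. Section 3 analyzes the limit operator, and Section 4 contains the convergence and divergence proofs.

### Notation

$P_m$ is the Legendre polynomial with $P_m(1)=1$, $\xi$ is standard normal, and $[\xi]_r$ is its truncation at $\pm r$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm. Constants $C$ do not depend on the step size $\Delta$, and $A\asymp B$ means $A/C\le B\le CA$. Terms $o(1)$ are deterministic and tend to zero with $\Delta$, which is always taken sufficiently small.

## 2 Algorithm, main results, and discussion

### 2.1 Setting of the problem

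We scale space so that the reference process is a Brownian motion and let $s$ denote time to maturity. The equation is
$$\partial_su=\tfrac12\partial_x^2u+f(u,\partial_xu,\partial_x^2u)\quad\text{on }(0,T)\times\mathbb R,\qquad u(0,\cdot)=g.\tag{1}$$

**Assumption 2.1.** The function $g$ is bounded and Lipschitz. The function $f(z_0,z_1,z_2)$ is Lipschitz, and the variance ratio $a(z)=1+2\partial_{z_2}f(z)$ takes values in $[a_l,a_h]\subset(0,\infty)$. Equation (1) has a solution for which $u,\partial_su,\partial_xu,\partial_x^2u$ are square integrable after multiplication by $e^{-|x|}$.

**Remark 2.2.** In the uncertain volatility model,
$$f(z)=\tfrac12\max_{a\in\{a_l,a_h\}}(a-1)(z_2-\sigma_rz_1),\qquad a_l=\sigma_l^2/\sigma_r^2,\quad a_h=\sigma_h^2/\sigma_r^2.$$
Assumption 2.1 then holds for every bounded Lipschitz payoff. Indeed, the viscosity solution is bounded and Lipschitz in $x$ by comparison, and classical for $s>0$ by the Evans–Krylov theorem. Testing (1) with $-\partial_x(\cosh^{-2}(x)\,\partial_xu)$ gives the required integrability.

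### 2.2 The algorithm and its convergence behavior

Fix $Q\ge2$, $\gamma\in(0,1/2)$, $\tau\in(0,1)$ and a large constant $C_0$. Put $\Delta=T/N$, $s_n=n\Delta$ and $\ell=\log\Delta^{-1}$, and choose
$$h\asymp\Delta^\gamma,\qquad L\ge C_0\ell,\qquad r_1,r_2\in[C_0\sqrt\ell,\,2C_0\sqrt\ell],\qquad r_1/h\in\mathbb N.$$
The interval $\Gamma=(-r_1,r_1]$ is divided into cells $\Gamma_i=(x_i,x_{i+1}]$, where $x_i=ih$. We identify its endpoints, so that functions on $\Gamma$ are extended periodically.

**Algorithm 2.3.** Let $y^0=g|_\Gamma$. For $n=0,\dots,N-1$, with fresh independent samples:

- *Step 1.* For every cell, draw $L$ copies $X_l$ of $X=U+\sqrt\Delta[\xi]_{r_2}$, where $U$ is uniform on $\Gamma_i$ and independent of $\xi$. Let $\eta$ be the vector of Legendre polynomials of degree at most $Q$, orthonormal for the law of $U$. Put $\hat R=L^{-1}\sum_l\eta(X_l)\eta(X_l)^\top$.
- *Step 2.* If $\lambda_{\min}(\hat R)\ge\tau$, let $p_i$ be the least-squares fit to the values $y^n(X_l)$. Otherwise let $p_i=0$. Denote the resulting piecewise polynomial by $p^n=\hat\Pi_ny^n$.
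- *Step 3.* With $H_0=1$, $H_1(x)=x$ and $H_2(x)=x^2-1$, compute for $x\in\Gamma_i$
$$Z_kp^n(x)=\Delta^{-k/2}\,\mathbb E_\xi\big[H_k([\xi]_{r_2})\,p_i(x+\sqrt\Delta[\xi]_{r_2})\big].$$
Set $y^{n+1}=Z_0p^n+\Delta f(Zp^n)$, where $Z=(Z_0,Z_1,Z_2)$.

This is the iteration of [2, Section 3.2], apart from the rule at the artificial boundary (see Section 2.3). We measure its error by
$$\mathrm{err}=\sup_{|x|\le1}|y^N(x)-u(T,x)|.$$

Define
$$E_m(\mu)=\sum_{k\ge0}P_m^{(2k)}(1)\mu^k,\qquad O_m(\mu)=\sum_{k\ge0}P_m^{(2k+1)}(1)\mu^k,\qquad P_m^{(k)}(1)=\frac{(m+k)!}{2^kk!\,(m-k)!},$$
and
$$\Psi_{t,a}=t\,(E_Q+a-1)\,O_{Q+1}+(1-t)\,(E_{Q+1}+a-1)\,O_Q .$$
A ratio $a>0$ is *stable*, written $a\in S_Q$, if for every $t\in[0,1]$ all zeros of $\Psi_{t,a}$ have negative real part. It is *unstable*, written $a\in U_Q$, if for some $t\in[0,1]$ there is a zero with positive real part.

**Theorem 2.4.**

(i) $S_Q=(0,\infty)$ for $Q=2,3,4$.

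(ii) $(0,1+\cosh\pi]\subset S_Q$ for every $Q\ge2$.

(iii) For $Q\ge5$ there are finite numbers $a_Q^*$ with $(a_Q^*,\infty)\subset U_Q$. They satisfy $a_5^*=1050/11$, $a_6^*=630/13$ and $a_Q^*\to1+\cosh\pi$.

The next three theorems relate these sets to the algorithm. In each of them, $C_0$ is assumed to be sufficiently large.

**Theorem 2.5.** Let Assumption 2.1 and one of the following conditions hold:

(a) $\beta_Q\,(a_h-a_l+|\bar a-1|)<\bar a+1$, where $\bar a=\frac{a_l+a_h}2$ and $\beta_Q^2=\frac{(Q+1)(Q+2)}{4Q+2}$;

(b) $Q=2$;

(c) $a_l=a_h\in S_Q$.

Then $\mathbb E[\mathrm{err}^2]\to0$. If $u\in C_b^{Q+1}([0,T]\times\mathbb R)$, then $\mathbb E[\mathrm{err}^2]\le C(\Delta+h^{Q-1})^2$. The required size of $C_0$ depends only on $Q,T,\tau$ and $f$.

**Theorem 2.6.** Let Assumption 2.1 hold with $f\in C^1$, and let $Q\ge3$. Suppose that $u\in C_b^{Q+1}$ and $|u(s,x)|\le Ce^{-x^2/C}$. If the closure of the range of $a(u,\partial_xu,\partial_x^2u)$ lies in $S_Q$, there are events $\Omega_\Delta$ with $\mathbb P(\Omega_\Delta)\to1$ and
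$$\mathbb E[\mathrm{err}^2\,\mathbf 1_{\Omega_\Delta}]\le C(\Delta+h^{Q-1})^2.$$

For $Q=3,4$ the condition on the range is automatic. For any other degree it holds whenever $a_h\le1+\cosh\pi$.

**Theorem 2.7.** Let $f(z)=(a-1)z_2/2$ with $a\in U_Q$. For all $g$ in a dense $G_\delta$ subset of $C_b^\infty(\mathbb R)$,
$$\limsup_{\Delta\to0}\ e^{-1/h}\,\|\mathbb E\,y^N\|_{L^2(0,1)}=\infty.$$

Theorems 2.4, 2.5(c) and 2.7 combine to give the answer to our question.

**Corollary 2.8.** For the equation $\partial_su=\frac a2\partial_x^2u$, call the algorithm convergent if $\mathbb E[\mathrm{err}^2]\to0$ for all $g\in C_b^\infty$. It is convergent for every $a>0$ if and only if $Q\le4$. It is convergent for every $Q\ge2$ if and only if $a\le1+\cosh\pi$.

### 2.3 Discussion

*The uncertain volatility model.* With quadratic polynomials, the algorithm converges for every bounded Lipschitz payoff and all $\sigma_l,\sigma_h,\sigma_r>0$. For the volatilities and the degree used in [2], condition (a) reads $13\sqrt{5/3}<19$, which is true. Their call spread is therefore covered as well.

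*Complexity.* With $L\asymp\ell$, the cost is of order $\Delta^{-1}h^{-1}\ell^{3/2}$. For smooth solutions and $Q\ge4$, the choice $\gamma=1/(Q-1)$ gives accuracy $\varepsilon$ at cost $\varepsilon^{-1-1/(Q-1)}$, up to logarithms. The choice $Q=4$, $\gamma=0.4$ of [2] gives the rate $5/7$ against cost that was predicted there heuristically.

*Comparison to exact conditional expectations.* For the linear equation, one exact step multiplies $e^{ikx}$ by $(1-(a-1)v)e^{-v}$, where $v=\Delta k^2/2$. This exceeds one in modulus for some $v$ as soon as
$$a>1+\min_{v>0}\frac{1+e^v}{v}=4.591\ldots$$
The exact recursion then diverges for generic smooth data, by the last step of the proof of Theorem 2.7. So for $4.6\le a\le12.59$, RAWBFST converges in every degree although the recursion it was built to approximate does not.

*Scope and limitations.* In [2], the cutoff $r_1$ varies with time and the regression output is set to zero outside $\Gamma$. We keep $\Gamma$ fixed and close it periodically, and our proof does not cover their boundary rule. We do not compute $C_0$, and we prove no rate for nonsmooth solutions. Condition (a) is only sufficient. For a fixed $Q\ge5$, ratios outside $S_Q\cup U_Q$ remain undecided.

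## 3 The limit operator

Let $V$ be the space of piecewise polynomials of degree at most $Q$ on the circle $\Gamma$, and let $V_c$ be the subspace of continuous ones. The orthogonal projections onto them are $\Pi$ and $\Pi_c$. Derivatives are taken cell by cell. We write $[v]_i=v(x_i+)-v(x_i-)$, and $\{v\}_i$ for the mean of these two values.

For a bounded measurable function $a$, define $\tilde A_a$ on $V$ and $A_a$ on $V_c$ by
$$(\tilde A_av,w)=(av'',w)+\sum_i[v']_i\{w\}_i,\qquad A_a=\Pi_c\tilde A_a.$$
Section 4 will show that the algorithm follows $\dot c=\frac12A_ac$ to leading order. Note that the jump term does not carry the factor $a$.

We have $(A_1c,v)=-(c',v')$ and $\|A_ac\|\le C|c|_2$, where
$$|c|_2^2=\|c''\|^2+h^{-1}\sum_i[c']_i^2.$$
The estimates of this section are invariant under scaling, so we may normalize $h$.

### 3.1 The spectrum

On the reference cell $[-1,1]$, the polynomials $P_Q'$ and $P_{Q+1}'$ span the orthogonal complement of the polynomials of degree at most $Q$ that vanish at $\pm1$. This follows from integration by parts. Let $\mathcal B$ be the cellwise projection onto degree $Q-2$ along this span.

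The complexification of $V_c$ is an orthogonal sum of spaces
$$V_c^\vartheta=\{c:\ c(\cdot+h)=e^{i\vartheta}c\}.$$
For constant $a$, these spaces are invariant under $A_a$. The restrictions $A_a^\vartheta$ make sense for all $\vartheta\in[-\pi,\pi]$ and depend continuously on $\vartheta$.

**Lemma 3.1.** Let $a>0$ be constant.

(i) We have $ac''=\mathcal BA_ac$ and $\|A_ac\|\asymp|c|_2$, locally uniformly in $a$.

(ii) Let $h=2$. Zero is an eigenvalue of $A_a^\vartheta$ only for $\vartheta=0$, and it is then algebraically simple. The nonzero eigenvalues are the numbers $a/\mu$ with $\Psi_{t,a}(\mu)=0$. Here $t=\sin^2(\vartheta/2)$ for even $Q$, and $t=\cos^2(\vartheta/2)$ for odd $Q$.

*Proof.* (i) Testing with functions that vanish at all nodes gives the identity, and hence a bound for $c''$. Testing with the piecewise linear function with nodal values $[c']_i$ then bounds the jumps.

(ii) If $A_a^\vartheta c=0$, then $|c|_2=0$, so $c$ is constant. If $A_a^0c=1$, then $ac''=1$ by (i), and so $[c']=-2/a$. Testing with $1$ would give $2=2-2/a$. Hence zero is simple.

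The equation $A_a^\vartheta c=(a/\mu)c$ says that $r=c/\mu-c''$ satisfies
$$a\int_{-1}^1r\bar v=\big(e^{i\vartheta}c'(-1)-c'(1)\big)\bar v(1)\qquad\text{for all }v\in V_c^\vartheta.$$
Thus $r=\alpha P_k'+\beta P_l'$, where $k$ is the odd and $l$ the even one of the numbers $Q,Q+1$. With $\epsilon_\pm=1\pm e^{i\vartheta}$, the integral equals $(\alpha\epsilon_++\beta\epsilon_-)\bar v(1)$. From $c=\sum_j\mu^{j+1}r^{(2j)}$ we get
$$c(\pm1)=\mu(\alpha O_k\pm\beta O_l),\qquad c'(\pm1)=\pm\alpha(E_k-1)+\beta(E_l-1).$$
The condition $c(1)=e^{i\vartheta}c(-1)$ and the eigenvalue equation therefore become
$$\alpha\epsilon_-O_k+\beta\epsilon_+O_l=0,\qquad \alpha\epsilon_+(E_k+a-1)+\beta\epsilon_-(E_l+a-1)=0.$$
The determinant of this system is $-4e^{i\vartheta}\Psi_{t,a}(\mu)$. ∎

### 3.2 Proof of Theorem 2.4

The polynomials $Y_m(z)=E_m(z^2)+zO_m(z^2)$ are the Bessel polynomials [9]. They satisfy
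$$Y_{m+1}=(2m+1)zY_m+Y_{m-1},\qquad z^2Y_m''+2(z+1)Y_m'=m(m+1)Y_m.$$

**Lemma 3.2.** Let $m\ge2$.

(i) For $\mu\ne0$, each of $E_m\overline{O_m}$ and $E_m\overline{O_{m+1}}$ has the form $\alpha+\beta\mu$, with $\alpha,\beta>0$ depending on $\mu$. In particular, $E_m$ and $O_m$ have only negative zeros.

(ii) For $b\in[-1,1]$, the function $(E_m+b)/O_m$ has positive imaginary part in the upper half-plane.

*Proof.* (i) The polynomial $c=\sum_j\mu^{j+1}P_m^{(2j+1)}$ solves $c/\mu-c''=P_m'$. Multiplying by $\bar c$ and integrating over $[-1,1]$ gives
$$2|\mu|^2E_m\overline{O_m}=\|c\|^2+\mu\|c'\|^2.$$
For the second product, the recurrence gives
$$E_m\overline{O_{m+1}}=(2m+1)|E_m|^2+(2m-1)\mu|O_{m-1}|^2+E_{m-2}\overline{O_{m-1}}.$$
Now use induction, starting from $E_0O_1=1$ and $E_1O_2=3$.

(ii) Put $Y(s)=Y_m(is)$, so that $s^2Y''+2(s-i)Y'=m(m+1)Y$. Multiply by $2\overline{Y'}$, take real parts and integrate. This yields
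$$m(m+1)\big(|Y(s)|^2-1\big)=s^2|Y'(s)|^2+2\int_0^st|Y'(t)|^2\,dt>0\qquad(s>0).$$
Hence $|E_m(\mu_j)|>1$ at every zero $\mu_j$ of $O_m$.

By (i), the rational function $E_m/O_m$ maps the upper half-plane into itself. It therefore has the form $c_0+c_1\mu-\sum_jr_j/(\mu-\mu_j)$ with $c_1\ge0$ and $r_j>0$. Adding $b/O_m$ leaves $c_1$ unchanged and multiplies $r_j$ by $1+b/E_m(\mu_j)>0$. ∎

*Proof of Theorem 2.4(ii).* Fix $t$, and put $G=tO_{Q+1}+(1-t)O_Q$ and $H=\Psi_{t,1}/G$. Then $\Psi_{t,a}=(H+a-1)G$.

Lemma 3.2(i), applied to $E_Q\bar G$, shows that $G$ has no zeros in $\mathbb C\setminus(-\infty,0]$. The same holds for $\Psi_{t,a}$ when $a\in[0,2]$. Indeed, $\Psi_{t,a}$ is positive on $(0,\infty)$, and $\Psi_{t,a}/(O_QO_{Q+1})$ is a convex combination of the functions in Lemma 3.2(ii).

Consequently, $z\mapsto H(z^2)$ maps the right half-plane holomorphically into $\mathbb C\setminus[-1,1]$, and it exceeds one for $z>0$. The function $\cosh$ is a covering map from the right half-plane onto $\mathbb C\setminus[-1,1]$. We can therefore write
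$$H(z^2)=\cosh\Theta(z),$$
where $\Theta$ is a holomorphic self-map of the right half-plane that is positive on the positive axis.

Since $H$ is rational, $\Theta$ is not an automorphism. By the Schwarz–Pick lemma, it strictly decreases hyperbolic distances. The hyperbolic distance of $z$ from the positive axis is an increasing function of $|\arg z|$. Hence $|\arg\Theta(z)|<|\arg z|$ for non-real $z$.

Now suppose $\Psi_{t,a}(\mu)=0$ with $a>0$ and $\operatorname{Re}\mu\ge0$. Then $\mu$ is not real, $a>2$, and
$$\Theta(\sqrt\mu)=\operatorname{arcosh}(a-1)+(2k+1)\pi i$$
for some integer $k$. As $|\arg\sqrt\mu|\le\pi/4$, this forces $\operatorname{arcosh}(a-1)>\pi$. ∎

*Proof of Theorem 2.4(i).* Let $\mu=iy$ with $y>0$. For $m=2,\dots,5$, the numbers $E_m+a-1$ and $O_m$ are nonzero and have arguments in $[0,\pi)$. The cotangents of these arguments are as follows.

| $m$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
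| $E_m+a-1$ | $\frac a{3y}$ | $\frac a{15y}$ | $\frac a{45y}-\frac{7y}3$ | $\frac a{105y}-9y$ |
| $O_m$ | $\infty$ | $\frac2{5y}$ | $\frac2{21y}$ | $\frac1{28y}-\frac{9y}4$ |

Both rows decrease strictly. For $Q\le4$, the quotients $(E_{Q+1}+a-1)/(E_Q+a-1)$ and $O_{Q+1}/O_Q$ thus both have arguments in $(0,\pi)$. Their ratio cannot be negative, so $\Psi_{t,a}(iy)\ne0$. Also $\Psi_{t,a}(0)>0$.

For fixed $t$, the leading term of $\Psi_{t,a}$ does not depend on $a$, so its zeros move continuously with $a$. They lie in the left half-plane for $a=1$ and never meet the imaginary axis. ∎

*Proof of Theorem 2.4(iii).* Let $m=Q+1\ge6$. Then $E_m$ has at least three zeros $\mu_j$, all negative. For each $x\ge0$, the phase $\sum_j\arctan\frac y{x-\mu_j}$ of $E_m(x+iy)$ therefore equals $\pi$ at a unique point $y(x)>0$.

The function $x\mapsto E_m(x+iy(x))$ is continuous, negative, and tends to $-\infty$. Put $a_Q^*=1-E_m(iy(0))$. For every $a>a_Q^*$, the polynomial $\Psi_{0,a}$ then has a zero with positive real part. The two explicit values follow from
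$$E_6=1+210\mu+4725\mu^2+10395\mu^3,\qquad E_7=1+378\mu+17325\mu^2+135135\mu^3.$$

With $n_m=m(m+1)/2$, we have $P_m^{(k)}(1)=\frac1{k!}\prod_{j<k}(n_m-n_j)$. Hence $E_m(\zeta^2/n_m^2)\to\cosh\zeta$ locally uniformly. On the ray $\zeta=(1+i)x$, the phase of $\cosh\zeta$ increases strictly. It reaches $\pi$ at $x=\pi$, where $\cosh\zeta=-\cosh\pi$. This gives the limit of $a_Q^*$. ∎

### 3.3 Lyapunov forms

Call a family $\mathfrak A$ of coefficient functions *$\kappa$-dissipative* if there is a symmetric bilinear form $\mathcal E$ on $V_c$ such that, for all $c,v\in V_c$ and $a\in\mathfrak A$,
$$\kappa\|c'\|^2\le\mathcal E(c,c)\le\kappa^{-1}\|c'\|^2,\qquad|\mathcal E(c,v)|\le\kappa^{-1}|c|_2\|v\|,\qquad\mathcal E(c,A_ac)\le-\kappa|c|_2^2.\tag{2}$$

**Lemma 3.3.** The following families are $\kappa$-dissipative, with $\kappa>0$ independent of $h$ and $r_1$:

(a) all measurable functions with values in $[a_l,a_h]$, under condition (a) of Theorem 2.5;

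(b) for $Q=2$, all cellwise constant functions with values in $[a_l,a_h]$;

(c) all measurable functions with $|a-a_0|\le\kappa^2$, where $a_0$ is a constant in a compact set $K\subset S_Q$ and $\kappa$ depends only on $K$ and $Q$.

*Proof.* (a) Let $q\in\{Q-1,Q\}$. On polynomials with the parity of $q$, the operator $1-\mathcal B$ is the rank-one projection $w\mapsto\frac12(w,P_q)P_{q+1}'$. Its norm is
$$\tfrac12\|P_q\|\,\|P_{q+1}'\|=\Big(\frac{(q+1)(q+2)}{4q+2}\Big)^{1/2}\le\beta_Q.$$
A rank-one projection of norm $\beta$ has real numerical range within $[\frac{1-\beta}2,\frac{1+\beta}2]$, and its complement has norm at most $\beta$. Hence
$$\|\mathcal Bw\|\le\beta_Q\|w\|,\qquad\big|(\mathcal Bw,w)-\tfrac12\|w\|^2\big|\le\tfrac12\beta_Q\|w\|^2.$$
Take $\mathcal E(c,v)=(c',v')=-(A_1c,v)$ and put $w=A_1c$. Then
$$-\mathcal E(c,A_ac)=\|w\|^2+((a-1)\mathcal Bw,w)\ge\tfrac12\big(\bar a+1-\beta_Q(|\bar a-1|+a_h-a_l)\big)\|w\|^2.$$
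Lemma 3.1(i) now gives (2).

(b) Let $h=1$, $\mathsf c=\cos(\vartheta/2)$, $\mathsf s=\sin(\vartheta/2)$ and $q=2\mathsf s^2+5\mathsf c^2$. Let $n,m,w,j,F$ be the discrete Fourier transforms of the nodal values of $c$, its cell means, $c''$, $[c']$ and $ac''$. Cell quantities are placed at the cell midpoints. Then
$$w=12(\mathsf cn-m),\qquad j=-4\mathsf s^2n-\mathsf cw.$$
The contributions of this frequency to $\|c\|^2$ and $\|c'\|^2$ are
$$|m|^2+\tfrac13\mathsf s^2|n|^2+\tfrac15|\mathsf cn-m|^2\qquad\text{and}\qquad4\mathsf s^2|n|^2+\tfrac1{12}|w|^2.$$

Mark the corresponding quantities for $A_ac$ by a dot. Inverting the mass matrix gives
$$(1+\mathsf s^2)\dot m=(\tfrac53\mathsf s^2+\mathsf c^2)F+\mathsf cj,\qquad(1+\mathsf s^2)\dot n=\mathsf cF+6j.$$
For $k=w-10\mathsf cn$ it follows that
$$\dot k=-10F,\qquad(1+\mathsf s^2)\,\dot{\jmath}=16\mathsf c\mathsf s^2F-12qj,\qquad qw=2\mathsf s^2k-5\mathsf cj.$$

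For $\epsilon\in(0,1]$, let $\mathcal E(c,c)$ be the sum over $\vartheta$ of
$$\frac{\mathsf s^2}{5q}|k|^2+\frac{5(1+\mathsf s^2)}{16q}\,\frac{|j|^2}{\mathsf s^2+\epsilon^2}.$$
The linear relations above give $|\mathsf sk|+|j|\asymp|\mathsf sn|+|w|$ and $|\mathsf s^2k|\le C(|w|+|j|)$. These imply the first two conditions in (2). The contribution of $\vartheta$ to $\mathcal E(c,A_ac)$ is
$$-\operatorname{Re}(\bar wF)-\frac{5\mathsf c\,\epsilon^2\operatorname{Re}(\bar\jmath F)}{q(\mathsf s^2+\epsilon^2)}-\frac{15}4\frac{|j|^2}{\mathsf s^2+\epsilon^2}\ \le\ -\operatorname{Re}(\bar wF)+2\epsilon^2|F|^2-|j|^2.$$
By Parseval's identity, the sum is at most $-(a_l-2\epsilon^2a_h^2)\|c''\|^2-\sum_i[c']_i^2$. It remains to choose $\epsilon$ small.

(c) Let $h=2$ and $A=A_{a_0}^\vartheta$. By Lemma 3.1, for small $\vartheta$ there is exactly one eigenvalue $\lambda_0$ near zero. It is real, because $\Psi_{t,a_0}$ has real coefficients, and so $\lambda_0\le0$. Split $c=c_s+c_f$ with its spectral projection. For the remaining $\vartheta$, put $c_s=0$.

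By compactness, the projections are bounded and $e^{tA}$ decays exponentially on the $c_f$ component, uniformly in $\vartheta$ and $a_0\in K$. Define
$$\mathcal E^\vartheta(c,v)=|\lambda_0|(c_s,v_s)+\int_0^\infty(e^{tA}c_f,e^{tA}v_f)\,dt.$$
We have $|c|_2\asymp\|Ac\|\asymp|\lambda_0|\|c_s\|+\|c_f\|$ and
$$\operatorname{Re}\mathcal E^\vartheta(c,Ac)=-\lambda_0^2\|c_s\|^2-\tfrac12\|c_f\|^2.$$
This gives the last two conditions in (2).

For the first condition, note that $\|c_s'\|^2\le C|c_s|_2\|c_s\|\le C|\lambda_0|\|c_s\|^2$ and $\|c_f'\|\le C\|c_f\|$. Conversely, $\|c_f\|\le C|c|_2\le C\|c'\|$, and for small $\vartheta$
$$|\lambda_0|\asymp\min_v\frac{\|Av\|}{\|v\|}\asymp\min_v\frac{\|A_1v\|}{\|v\|}=\min_v\frac{\|v'\|^2}{\|v\|^2}.$$
Hence $\mathcal E^\vartheta(c,c)\asymp\|c'\|^2$.

Summing over $\vartheta$ and taking real parts proves (2) for the constant $a_0$, with some constant $2\kappa$. Replacing $a_0$ by $a$ changes $\mathcal E(c,A_ac)$ by at most $(2\kappa)^{-1}\|a-a_0\|_\infty|c|_2^2$. ∎

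## 4 Proofs of Theorems 2.5–2.7

Put $\delta=\sqrt\Delta/h$, so that $\delta r_2\to0$. A *weight of rate* $\theta\in[1,\sqrt\ell]$ is a positive smooth function $\omega$ on the circle with $|\omega^{(k)}|\le C\theta^k\omega$ for $k\le Q+1$. It varies by a factor $1+o(1)$ over neighboring cells.

Write $\|v\|_\omega=\|\omega v\|$, define $|v|_{2,\omega}$ in the same way, and put
$$j(v)^2=h^{-1}\sum_i\omega(x_i)^2[v]_i^2,\qquad\|v\|_{1,\omega}^2=\|v'\|_\omega^2+\theta^2\|v\|_\omega^2+j(v)^2.$$
On $V$ we use the inverse inequalities $h\|v\|_{1,\omega}\le C\|v\|_\omega$ and $h|v|_{2,\omega}\le C\|v'\|_\omega$ without further comment.

Let $Jv=([v]_i)_i$ and $\kappa_0=\mathbb E\max([\xi]_{r_2},0)$, so that $\kappa_0\to(2\pi)^{-1/2}$. Expansion in Legendre polynomials shows that $\mathsf T=hJJ^*$ is cyclic tridiagonal, with diagonal entries $2(Q+1)^2$ and off-diagonal entries of modulus $Q+1$. Diagonal dominance and the formula $1-\Pi_c=hJ^*\mathsf T^{-1}J$ on $V$ give, in the weighted norms,
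$$\|1-\kappa_0\delta\mathsf T\|\le1-\delta,\qquad\|v-\Pi_cv\|_\omega\le Ch\,j(v),\qquad\|\Pi_cv\|_\omega\le C\|v\|_\omega.\tag{3}$$

### 4.1 One regression step

For a random element $\Xi$ of $V$, and for $e\in V$, define
$$\mathcal N(\Xi)^2=\|\mathbb E\Xi\|_\omega^2+\delta\,\mathbb E\|\Xi\|_\omega^2,$$
$$M(e)^2=\frac1h\sum_i\omega(x_i)^2\Big(\frac{[e]_i^2}\Delta+\sum_{k=1}^Qh^{2k-2}[e^{(k)}]_i^2\Big).$$
Then $M(e)\le C(|e|_{2,\omega}+j(e)/\sqrt\Delta)$.

**Lemma 4.1.** For deterministic $e\in V$ and $F\in L^2(\Gamma)$,
$$\hat\Pi(e+\Delta F)=e-\kappa_0\sqrt\Delta\,J^*Je+\tfrac\Delta2\tilde A_0e+\Delta\Pi F+\Delta\Xi,$$
where
$$\mathcal N(\Xi)\le o(1)\big(M(e)+\|F\|_\omega\big)+2\Delta\|e\|_\omega.$$

*Proof.* Fix a cell. The density of $X$ is at most $1/h$. It agrees with that of $U$ except within distance $r_2\sqrt\Delta$ of the two endpoints. Hence $\|\mathbb E\hat R-1\|\le C\delta r_2$. By Hoeffding's inequality, the truncation in Step 2 occurs with probability at most $Ce^{-L/C}\le\Delta^4$.

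Let $W=\hat R^{-1}$ if there is no truncation, and $W=0$ otherwise. Then $\|W\|\le1/\tau$ and $\|W-1\|\le C\|\hat R-1\|$. Therefore
$$\mathbb E\big[\|W-1\|\,\big|\,X_1\big]\le C(L^{-1/2}+\delta r_2)=o(1).$$
The coefficient vector for a target $y$ is $\alpha=WL^{-1}\sum_l\eta(X_l)y(X_l)$. By symmetry, $\mathbb E\alpha=\mathbb E[W\eta(X_1)y(X_1)]$. It follows that
$$|\mathbb E\alpha-\mathbb E[\eta(X)y(X)]|\le o(1)\,\mathbb E|y(X)|,\qquad\mathbb E|\alpha|^2\le C(\mathbb E|y(X)|)^2+\tfrac CL\mathbb Ey(X)^2.\tag{4}$$

First take $y=F$, and let $\|F\|_{(i)}$ be the $L^2$ norm over $\Gamma_i$ and its two neighbors. Then $\mathbb EF(X)^2\le\|F\|_{(i)}^2/h$. By the Cauchy–Schwarz inequality, $\mathbb E[\eta(X)F(X)]$ differs from $\mathbb E[\eta(U)F(U)]$ by at most $C(\delta r_2/h)^{1/2}\|F\|_{(i)}$. With (4), this proves the claim for $F$.

Next let $e_i$ be the polynomial that equals $e$ on $\Gamma_i$. It is reproduced exactly unless truncation occurs, and this accounts for the term $2\Delta\|e\|_\omega$. The remainder $y=e-e_i$ vanishes on $\Gamma_i$. To the right and to the left of the cell it equals, respectively,
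$$\sum_k[e^{(k)}]_{i+1}\frac{(x-x_{i+1})^k}{k!}\qquad\text{and}\qquad-\sum_k[e^{(k)}]_i\frac{(x-x_i)^k}{k!}.$$
At distance $x$ outside the cell, $X$ has density $h^{-1}\mathbb P(\sqrt\Delta[\xi]_{r_2}>x)$. Let $M_i$ be the unweighted part of $M(e)$ belonging to the two endpoints. We obtain
$$\mathbb E|y(X)|\le C\Delta h^{-1/2}M_i,\qquad\delta\,\mathbb Ey(X)^2\le C\Delta^2h^{-1}M_i^2.$$

For a polynomial $w$ of unit norm on $\Gamma_i$, Taylor expansion at the endpoints gives
$$\begin{aligned}h\,\mathbb E[y(X)w(X)]={}&\kappa_0\sqrt\Delta\,\big([e]_{i+1}w(x_{i+1})-[e]_iw(x_i)\big)\\&+\tfrac\Delta4\big([e']_{i+1}w(x_{i+1})+[e']_iw(x_i)\big)+o(1)\Delta M_i.\end{aligned}$$
Here we used $\mathbb E[\xi]_{r_2}^2\to1$ and the fact that every omitted term contains an extra factor $\delta$. Summed over the cells, the displayed terms represent $-\kappa_0\sqrt\Delta J^*Je+\frac\Delta2\tilde A_0e$. Apply (4), square, and sum with the weights. ∎

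### 4.2 Stability

Let $\mathbb E_n$ and $\mathcal N_n$ be taken conditionally on the samples used in $\hat\Pi_0,\dots,\hat\Pi_n$. Consider the linear recursion in $V$
$$e^{n+1}=\hat\Pi_{n+1}\big(e^n+\tfrac\Delta2a_n(e^n)''+\Delta D_ne^n\big)+\Delta\zeta^{n+1},\qquad\mathcal N_n(\zeta^{n+1})\le R_n.\tag{5}$$
The numbers $R_n$ are deterministic. The uniformly bounded functions $a_n$ and the linear operators $D_n$ are adapted, and
$$\|D_ne\|_\omega\le C\|e\|_{1,\omega}+o(1)\|e''\|_\omega.\tag{6}$$
We impose the following local condition, with $\varepsilon_0,\kappa>0$ fixed.

**(D)** For each ball $B$ of radius $\varepsilon_0$ in $[0,T]\times\Gamma$, there is a deterministic $\kappa$-dissipative family such that $a_n$ agrees on $\{x:(s_n,x)\in B\}$ with one of its members.

Write $\mathcal X(c)=|c|_{2,\omega}+\theta\|c\|_{1,\omega}$.

**Lemma 4.2.** Under (D), there are deterministic symmetric forms $\mathcal E_n$ on $V_c$ and a constant $\kappa_1>0$ such that
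$$\mathcal E_n(c,c)\asymp\|c\|_{1,\omega}^2,\qquad\mathcal E_{n+1}(c,c)\le(1+C\Delta)\mathcal E_n(c,c),\qquad|\mathcal E_n(c,v)|\le C\mathcal X(c)\|v\|_\omega,$$
and
$$\mathcal E_n(c,A_{a_n}c)\le-\kappa_1\mathcal X(c)^2+C\theta^2\|c\|_{1,\omega}^2.$$

*Proof.* Choose smooth functions $\phi_k(s,x)$ with $\sum_k\phi_k^2=1$, bounded derivatives, bounded overlap, and supports in balls of radius $\varepsilon_0/2$. Let $\mathcal E^{(k)}$ be the form that (D) provides on the concentric ball of radius $\varepsilon_0$. Let $I$ be cellwise interpolation at $Q+1$ equidistant points, including the endpoints. Put $\psi_k=\omega\phi_k(s_n,\cdot)$ and $c_k=I(\psi_kc)$, and define
$$\mathcal E_n(c,v)=\sum_k\mathcal E^{(k)}(c_k,v_k)+\theta^2(\omega c,\omega v).$$

Since $c^{(Q+1)}=0$, Leibniz' rule and the inverse inequalities give, on each cell,
$$\|(\psi_kc)^{(Q+1)}\|\le Ch^{1-Q}\theta\|c\|_{1,\omega}.$$
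So the $l$-th derivative of $c_k-\psi_kc$ has norm at most $Ch^{2-l}\theta\|c\|_{1,\omega}$ on that cell, for $l\le2$. After summing squares over cells and over $k$, we obtain
$$\begin{gathered}c_k'=\psi_kc'+O(\theta\|c\|_\omega+h\theta\|c\|_{1,\omega}),\\ c_k''=\psi_kc''+O(\theta\|c\|_{1,\omega}),\qquad h^{-1/2}[c_k']=h^{-1/2}\psi_k[c']+O(\theta\|c\|_{1,\omega}).\end{gathered}\tag{7}$$
As $\sum_k\psi_k^2=\omega^2$, the first and third assertions follow from (2). The second follows by applying the first line of (7) to the time difference quotient of $\psi_k$, which obeys the same derivative bounds.

On each cell, $\psi_k$ differs from a constant by $O(h\theta\omega)$. Also $h\|A_{a_n}c\|_\omega\le C\|c\|_{1,\omega}$, by (3). For $v\in V_c$ we therefore have
$$\begin{aligned}(I(\psi_kA_{a_n}c),v)&\approx(A_{a_n}c,I(\psi_kv))\\&\approx(a_n\psi_kc'',v)+\sum_i[c']_i\psi_k(x_i)v(x_i)\approx(A_{a_n}c_k,v).\end{aligned}$$
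The last step uses (7). Each error is at most $b_k\|v\|$, where $\sum_kb_k^2\le C\theta^2\|c\|_{1,\omega}^2$.

The function $A_{a_n}c_k$ involves $a_n$ only on the support of $c_k$. Hence (D) and (2) give
$$\mathcal E_n(c,A_{a_n}c)\le\sum_k\big(-\kappa|c_k|_2^2+\kappa^{-1}b_k|c_k|_2\big)+C\theta^2\|c\|_\omega|c|_{2,\omega}.$$
Young's inequality and (7) finish the proof. ∎

**Proposition 4.3.** Let $\nu\le N-1$ be a stopping time, and suppose (D) holds for $n<\nu$. Then the solution of (5) satisfies
$$\mathbb E\|e^\nu\|_{1,\omega}^2\le Ce^{C\theta^2}\Big(\mathbb E\|e^0\|_{1,\omega}^2+\Delta\sum_nR_n^2\Big),$$
where $C$ does not depend on $C_0$.

*Proof.* Write $c=c^n=\Pi_ce^n$, $j=j_n=j(e^n)$, $\mathcal X=\mathcal X(c)$ and $\mathcal E_n(c)=\mathcal E_n(c,c)$. By (3),
$$\|e^n\|_{1,\omega}\asymp\|c\|_{1,\omega}+j,\qquad|e^n-c|_{2,\omega}\le Cj/h=C\delta j/\sqrt\Delta.$$
Lemma 4.1 and (6) therefore give
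$$e^{n+1}=e^n-\kappa_0\sqrt\Delta J^*Je^n+\tfrac\Delta2\tilde A_{a_n}c+\Delta\Xi,\tag{8}$$
with
$$\mathcal N_n(\Xi)\le\Sigma:=o(1)(\mathcal X+j/\sqrt\Delta)+C\|c\|_{1,\omega}+R_n.$$

Apply $J$ to (8). In the norm $j$, the conditional mean of $e^{n+1}$ is at most $(1-\delta)j+C\delta\sqrt\Delta(\mathcal X+\Sigma)$, by (3). Its conditional variance is at most $C\Delta^2h^{-2}\Sigma^2/\delta=C\delta\Delta\Sigma^2$. Hence
$$\mathbb E_nj_{n+1}^2\le(1-\delta/2)j^2+C\delta\Delta(\mathcal X^2+R_n^2).\tag{9}$$

Apply $\Pi_c$ to (8). Since $\Pi_cJ^*=0$, we get $c^{n+1}=c+\frac\Delta2A_{a_n}c+\Delta\Pi_c\Xi$. By Lemma 4.2 and the bound $\mathcal E_n(v)\le Ch^{-2}\|v\|_\omega^2$,
$$\begin{aligned}\mathbb E_n\mathcal E_n(c^{n+1})&\le\mathcal E_n(c)+\Delta\mathcal E_n(c,A_{a_n}c)+C\Delta\mathcal X\Sigma+C\delta\Delta(\mathcal X^2+\Sigma^2)\\&\le(1+C\theta^2\Delta)\mathcal E_n(c)-\tfrac{\kappa_1}2\Delta\mathcal X^2+C\Delta R_n^2+o(1)\big(\sqrt\Delta\mathcal Xj+\delta j^2\big).\end{aligned}\tag{10}$$

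The jumps need a short initial period to relax. We account for this with the factors $w_n=\min\{(1+\delta/4)^n,1/\delta\}$. They satisfy $(1-\delta/2)w_{n+1}\le(1-\delta/4)w_n$. Since $h^2\mathcal X^2\le C\mathcal E_n(c)$,
$$2\sqrt\Delta\mathcal Xj\le\delta w_nj^2+\frac{\Delta\mathcal X^2}{\delta w_n}\le\delta w_nj^2+\Delta\mathcal X^2+C\delta(1+\delta/4)^{-n}\mathcal E_n(c).$$

Put $\mathcal L_n=\mathcal E_n(c^n)+\epsilon w_nj_n^2$, where the constant $\epsilon$ is so small that the term $\mathcal X^2$ from (9) is absorbed by (10). On $\{n<\nu\}$ we find
$$\mathbb E_n\mathcal L_{n+1}\le\big(1+C\theta^2\Delta+C\delta(1+\delta/4)^{-n}\big)\mathcal L_n+C\Delta R_n^2.$$
The product of these growth factors is at most $Ce^{C\theta^2}$. Moreover, $\mathcal L_0\le C\|e^0\|_{1,\omega}^2$ and $\|e^n\|_{1,\omega}^2\le C\mathcal L_n$. The discrete Gronwall inequality for the stopped sequence gives the claim. ∎

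### 4.3 Convergence

*Proof of Theorem 2.5.* Let $\chi$ be a smooth cutoff with bounded derivatives, equal to one for $|x|\le r_1-2$ and to zero for $|x|\ge r_1-1$. For $w\in C_b^{Q+1}([0,T]\times\mathbb R)$, put
$$v=\chi w,\qquad v^n=Iv(s_n,\cdot),\qquad e^n=p^n-v^n.$$
Denote the residual of a function $v$ in (1) by
$$\mathsf r_v=\tfrac12\partial_x^2v+f(v,\partial_xv,\partial_x^2v)-\partial_sv.$$
Constants $C_w$ and $O$-terms may depend on $w$.

*The error recursion.* The moments of $[\xi]_{r_2}$ up to order $Q+2$ are within $\Delta^2$ of the Gaussian ones, and the odd ones vanish. Taylor's formula gives, on each cell and for $e\in V$,
$$\|\Delta^{-1}(Z_0e-e)-\tfrac12e''\|+\|Z_2e-e''\|\le C\Delta\|e\|+C\delta^2\|e''\|,\qquad\|Z_1e\|\le C\|e'\|.$$
It also gives, uniformly,
$$Zv^n=(v,\partial_xv,\partial_x^2v)+O(\Delta+h^{Q-1}),$$
$$Z_0v^n+\Delta f(Zv^n)-v^{n+1}=\Delta\big(\mathsf r_v(s_n)+O(\Delta+h^{Q-1})\big).$$

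For $Q\ge3$, let $\bar z=Zv^n$. For $Q=2$, let $\bar z$ be the value of $Zv^n$ at the midpoint of the cell, which changes it by $O(h)$. With $e=e^n$, write
$$f(\bar z+Ze)-f(\bar z)=\tfrac12(a_n-1)e''+b_n\cdot\big(Ze-(0,0,e'')\big).$$
Here $\frac12(a_n-1)$ is the difference quotient of $f$ between $\bar z$ and $\bar z+(0,0,e'')$, and $b_n$ is bounded by the Lipschitz constant of $f$. Where $e''=0$, take $a_n=a_l$. Then $a_n\in[a_l,a_h]$, and for $Q=2$ the function $a_n$ is cellwise constant. By Lemma 3.3, (D) holds in each of the cases (a), (b), (c).

We have shown that
$$y^{n+1}-v^{n+1}=e^n+\Delta\big(\tfrac12a_n(e^n)''+D_ne^n+\rho_n\big),\qquad|\rho_n|\le|\mathsf r_v(s_n)|+C_w(\Delta+h^{Q-1}),\tag{11}$$
where $D_n$ is linear and satisfies (6) for every weight. Hence $e^n$ solves (5) with
$$\zeta^{n+1}=\hat\Pi_{n+1}\rho_n+\Delta^{-1}(\hat\Pi_{n+1}-1)v^{n+1}.$$
The function $v^{n+1}$ is continuous, and its $k$-th derivative has jumps of order $h^{Q+1-k}$. By Lemma 4.1, the two summands have $\mathcal N_n$-norm at most $C\|\rho_n\|_\omega$ and $C_w(\Delta+h^{Q-1})\|\omega\|$.

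The initial value is
$$e^0=\hat\Pi_0\big((1-\chi)g\big)+\hat\Pi_0\big(\chi(g-w(0))\big)+\big(\hat\Pi_0v(0)-v^0\big).$$
On each cell, the fit is bounded by a constant times the supremum of the target over three cells. It reproduces polynomials except with probability $\Delta^4$. Comparing with constants and with Taylor polynomials, we see that the last two terms have mean square $\|\cdot\|_{1,\omega}$-norm at most $C\|\chi(g-w(0))\|_{1,\omega}^2$ and $C_w(\Delta+h^Q)^2\|\omega\|^2$.

*Removing the boundary.* With the adapted coefficients $a_n$ and $D_n$ held fixed, (5) is linear. We may thus split $e^n$ into two solutions. The *far* part has initial value $\hat\Pi_0((1-\chi)g)$ and sources $\hat\Pi_{n+1}(\rho_n\mathbf 1_{|x|>r_1-2})$. The *near* part has the remaining data.

Use the weights $\omega=e^{-\theta\varrho}$, where $\varrho$ is smooth and periodic, has bounded derivatives, and is within distance one of $|x|$ on $\Gamma$. Summing derivatives and jumps gives
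$$\sup_{|x|\le2}|e|\le Ce^{C\theta}\|e\|_{1,\omega}\qquad(e\in V).$$

For the far part take $\theta=\sqrt\ell$. Proposition 4.3 bounds its mean square supremum on $[-2,2]$ by
$$C_wh^{-2}e^{C\ell-2\theta r_1}\le C_wh^{-2}\Delta^{2C_0-C}.$$
This is $O(\Delta^2)$ for large $C_0$. For the near part take $\theta=1$. The last step from $e^{N-1}$ to $y^N$ is controlled by (11) and $\Delta\le h^2$. Altogether,
$$\begin{aligned}\mathbb E\sup_{|x|\le1}|y^N-w(T)|^2\le{}&C\|\chi(g-w(0))\|_{1,\omega}^2+C\Delta\sum_n\|\mathsf r_w(s_n)\|_\omega^2\\&+C_w(\Delta+h^{Q-1})^2.\end{aligned}\tag{12}$$

If $u\in C_b^{Q+1}$, take $w=u$ to obtain the rate. In general, let $\mathcal W$ be the space $L^2(0,T;H^2)\cap H^1(0,T;L^2)$ with weight $e^{-|x|}$. It embeds into the weighted space $C([0,T];H^1)$, and $C_b^\infty$ is dense in it. Since $f$ is Lipschitz and $\mathsf r_u=0$, inequality (12) yields
$$\limsup_{\Delta\to0}\mathbb E[\mathrm{err}^2]\le C\|u-w\|_{\mathcal W}^2.$$
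The right-hand side can be made arbitrarily small. ∎

*Proof of Theorem 2.6.* Take $w=u$ above, and set $a_n=a(\bar z)$ where $(e^n)''=0$. By interpolation, the derivatives of $u$ up to order two also have Gaussian decay. For large $C_0$, both $\mathsf r_v$ and $(1-\chi)g$ are therefore $O(\Delta^4)$, and no splitting is needed.

Let $K$ be the closure of the range of $a(u,\partial_xu,\partial_x^2u)$, and take $\kappa$ from Lemma 3.3(c). This function is uniformly continuous and tends to $a(0)$ as $|x|\to\infty$. Hence there are $\varepsilon_0,\varepsilon_1>0$ such that (D) holds at every step with $\|(e^n)''\|_\infty\le\varepsilon_1$.

Let $\nu$ be the first step at which this inequality fails, with $\nu=N$ if there is none. On $\{\nu<N\}$, the inverse inequality gives $\|(e^\nu)'\|\ge\varepsilon_1h^{3/2}/C$. Proposition 4.3, applied to $\nu\wedge(N-1)$ with $\omega\equiv1$, yields
$$\mathbb P(\nu<N)\le C\sqrt\ell\,h^{-3}(\Delta+h^{Q-1})^2.$$
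This tends to zero because $Q\ge3$ and $\Delta\le h^2$. Put $\Omega_\Delta=\{\nu=N\}$. A second application with $\omega=e^{-\varrho}$, followed by (11), gives the error bound. ∎

### 4.4 Divergence

*Proof of Theorem 2.7.* The algorithm is now linear, and the samples of different steps are independent. Hence $\mathbb Ep^{n+1}=\mathcal S\,\mathbb Ep^n$ for a deterministic operator $\mathcal S$ on $V$ that commutes with translation by $h$.

Choose $\vartheta_*$ such that the scale-free matrix $\frac12h^2A_a^{\vartheta_*}$ has an eigenvalue $\lambda_*$ with positive real part. This is possible by Lemma 3.1. Choose frequencies $\vartheta\to\vartheta_*$ that occur on $\Gamma$.

The subspace of $V$ with frequency $\vartheta$ is the sum of $V_c^\vartheta$ and a one-dimensional orthogonal complement. On the complement, $hJ^*J$ acts as a scalar $\mathsf t\in[1,C]$. The expansion (8) does not use (D). With $\omega\equiv1$, it gives the block form
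$$\mathcal S-1=\begin{pmatrix}\delta^2\big(\frac12h^2A_a^{\vartheta_*}+o(1)\big)&o(\delta)\\O(\delta^2)&-\delta(\kappa_0\mathsf t+o(1))\end{pmatrix}.$$
In $\mathcal S-1-\delta^2\lambda$, divide the first $Q$ columns by $\delta^2$ and the last one by $\delta$. The determinant then converges, locally uniformly in $\lambda$, to a nonzero multiple of $\det(\frac12h^2A_a^{\vartheta_*}-\lambda)$.

By Hurwitz's theorem, $\mathcal S$ has an eigenvalue $\Lambda=1+\delta^2(\lambda_*+o(1))$. Since $\delta^2N=T/h^2$,
$$|\Lambda|^{N-1}\ge e^{1/(Ch^2)}.$$
Let $e$ be an eigenvector of frequency $\vartheta$, normalized to have mean square one on every cell.

Let $b\ge0$ consist of rescaled copies of a fixed smooth bump, one in the interior of each cell. The map $q\mapsto\Pi(bq)$ is uniformly invertible on $V$. By Lemma 4.1, so is $q\mapsto\mathbb E\hat\Pi(bq)$, and this map preserves frequencies. We thus find $g_\Delta=bq$ with
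$$\mathbb E\hat\Pi g_\Delta=e,\qquad\|g_\Delta\|_{C^k}\le C_kh^{-k}\quad\text{for all }k.$$
For this payoff, $\mathbb Ey^N=\Lambda^{N-1}(e+o(1))$ uniformly.

Taking real or imaginary parts, we conclude that the continuous linear maps $g\mapsto e^{-1/h}\mathbb Ey^N$ from the Fréchet space $C_b^\infty(\mathbb R)$ to $L^2(0,1)$ are not equicontinuous. By the Banach–Steinhaus theorem, they are unbounded at every point of a dense $G_\delta$ set. ∎

## 5 Outlook

For $Q\ge5$ we have shown $(0,1+\cosh\pi]\subset S_Q\subset(0,a_Q^*]$. We do not know whether $S_Q=(0,a_Q^*)$. For the uncertain volatility model with $Q=3$ or $Q=4$, it is open whether condition (a) of Theorem 2.5 can be dropped, as it can for $Q=2$. In several dimensions, the samples that cross a face again move with the reference diffusion, so an operator like $A_a$ should appear. Its stability will depend on the mixed derivatives and on the local basis as well.
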